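# Sabotaging Sequential Learning in Random Order Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In random-order sequential learning, Bayesian agents on a graph predict a binary ground truth one at a time, each using a private signal and the predictions of earlier neighbors. It is known that inserting edges can make a network learn. We ask the opposite question: how many inserted edges does it take to make a network *stop* learning? We show that for every $\varepsilon>0$, every graph with $n$ vertices and maximum degree $\Delta$ can be made to herd by inserting $\Delta n^{1+\varepsilon}$ edges, with no deletions and no dishonest agents. In the other direction, a network with $n^{1+o(1)}$ edges learns whenever any two disjoint vertex sets of linear size are joined by an edge, whatever its degrees and local structure. Together these results settle the question for expanders. An expander of degree $d\le n^{1-\Omega(1)}$, with nontrivial eigenvalues $o(d)$, survives every insertion of $k$ edges if and only if $k\le dn^{1+o(1)}$.

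## 1 Introduction

A platform that hosts a social network may be unable to remove users, break friendships, or falsify what anyone says. It can still introduce people to one another. Such introductions look harmless when agents are rational, since an extra observation never hurts the agent who receives it. They can hurt everyone else, however, because an agent who sees more may reveal less of her own signal. In the extreme case of a complete graph, everyone adopts the same wrong prediction with constant probability [6, 8].

Guo, Xiong and Gao [12] studied how graph modifications affect learning when the decision ordering is uniformly random. They showed that a network with error $\eta$ tolerates $o(1/\eta)$ modifications, and they gave a procedure that *boosts* a network into one that learns. We study the reverse of boosting. An adversary receives a network that learns and may only insert edges. Completing the graph always works, at a cost of order $n^2$. Can it be done cheaply?

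Sparse expanders would seem to be safe. If the adversary covers an expander with small cliques, each clique forms its own herd. The original edges then show each late agent many different herds, which is just the kind of evidence she needs. A successful attack must impose one opinion on the whole graph before the original edges take effect, and without letting anyone collect many independent signals. We show that this can be done with a small polynomial overhead, and that a polynomial overhead is necessary.

### 1.1 Our Contributions

We first give an attack on arbitrary graphs (Theorem 3.3). If the maximum degree is $\Delta$, then $\Delta n^{1+\varepsilon}$ inserted edges make almost every agent wrong with probability $e^{-O(1/\varepsilon^2)}$. The inserted edges are drawn from a distribution that depends only on $n$, $\Delta$ and $\varepsilon$.

We then give a sufficient condition for learning (Theorem 4.4). Call a network *joined* if any two disjoint sets of linear size have an edge between them. A joined network with at most $n^{1+\varepsilon}$ edges has asymptotic error $e^{-\Omega(1/\varepsilon)}$. In particular, every joined network with $n^{1+o(1)}$ edges learns. The attack shows that the exponent $1$ cannot be raised.

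Inserting edges keeps a network joined. With a sampling argument, this gives the threshold $dn^{1+o(1)}$ for expanders of degree $d$ (Theorem 4.6). For comparison, a $d$-regular graph has error $\Omega(1/d)$, so the robustness theorem of [12] covers only $o(d)$ modifications.

### 1.2 Related Work

*Random-Order Learning:* Bahar et al. [4] introduced the celebrity network. Arieli et al. [3] gave a local condition for learning, satisfied by expanders of large girth, and constructed networks that survive the deletion of a constant fraction of their vertices. Their agents do not know the ordering, whereas we follow [12, 14], where they do. Inserted edges can destroy the disjoint neighborhoods required in [3], so we need a global argument. We borrow from [12, Proposition 4.3] the idea that many copies of a gadget, each unlikely to be ordered well, can supply a first learner.

*Attacks on Social Learning:* Attacks by stubborn or deceptive agents have been studied for non-Bayesian updating [16, 18]. Our agents are all honest and Bayesian. The attack is closer to the royal family of Bala and Goyal [5], a small group observed by everyone. Here edges are undirected and the ordering is random, so no small group can be made to act first and go without observing others.

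*Agreement and Learning:* In repeated models, neighbors tend to agree [11], and Mossel, Sly and Tamuz [15] deduce learning from agreement and independence. Lemma 4.1 is an agreement bound for agents who act only once. Its proof uses a quadratic potential, as in Aaronson [1].

*Combinatorial Tools:* We use a theorem of Chudnovsky, Scott, Seymour and Spirkl [9] on induced forests. We also adapt the one-coordinate-at-a-time proof of the van den Berg–Kesten inequality [7] and the fingerprint method of Kleitman and Winston [13].

## 2 Setting

We use the model of [12]. A *network* $\mathcal F=\{G_n\}$ is a sequence of undirected graphs whose numbers of vertices $n$ tend to infinity. The ground truth $\theta\in\{0,1\}$ is uniform. Given $\theta$, the private signals $p_v$ are independent and equal $\theta$ with a fixed probability $q\in(1/2,1)$. We write $\rho=q/(1-q)$. Constants may depend on $q$.

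Agents act in an ordering $\sigma$, and they know $G$, $q$ and $\sigma$. Agent $v$ *sees* the predictions of her earlier neighbors and announces the more likely value $a_v$ of $\theta$, following $p_v$ in a tie. Her error is $e_\sigma(v)=\Pr(a_v\ne\theta\mid\sigma)$. By symmetry, it is unchanged by conditioning on $\theta$. With $\sigma$ uniform, the learning rate is
$$L(G)=1-\frac1n\sum_v\mathbb E_\sigma[e_\sigma(v)].$$
The network *learns* if $L(G_n)\to1$. It *survives $k(n)$ insertions* if every network obtained by adding at most $k(n)$ edges to each $G_n$ learns.

We generate $\sigma$ from independent uniform *arrival times* $T_v\in[0,1]$, and we direct each edge from its earlier end to its later end. A *source* is an agent with no earlier neighbor. She announces her own signal. "With high probability" (w.h.p.) means with probability $1-o(1)$.

We collect the results we need. Proofs of the two lemmas are in Appendix A.

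**Lemma 2.1** (see [12, 14]).

1. *If there is a directed path from $u$ to $v$, then $e_\sigma(v)\le e_\sigma(u)$.*
2. *$\Pr(a_v\neq\theta\mid T_v=t)$ is nonincreasing in $t$.*
3. *An agent who sees $K$ sources has error at most $\mu_K:=\exp(-2(q-\frac12)^2K)$.*

**Definition 2.1.** A network is *joined* if, for every $\alpha>0$ and all large $n$, any two disjoint sets of at least $\alpha n$ vertices of $G_n$ have an edge between them.

**Lemma 2.2.** *In a joined network, for all $\alpha,C>0$ and all large $n$, any two disjoint sets of at least $\alpha n$ vertices have more than $Cn$ edges between them.*

**Theorem 2.3** ([9, statement 1.4]). *For every forest $H$ there is $c>0$ such that every graph on $N\ge2$ vertices has an induced copy of $H$, or a vertex of degree at least $cN$, or two disjoint sets of at least $cN$ vertices with no edge between them.*

An *expander* is a network of $d$-regular graphs, with $d=d(n)\to\infty$, in which all adjacency eigenvalues but one have absolute value at most $\lambda=o(d)$. Let $e(X,Y)$ count the adjacent pairs in $X\times Y$. The mixing lemma [2] states that
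$$\bigl|e(X,Y)-d|X||Y|/n\bigr|\le\lambda\sqrt{|X||Y|}\tag{1}$$
for all vertex sets $X,Y$. In particular, expanders are joined.

## 3 Sabotaging a Network

The proofs for this section are in Appendix B.

### 3.1 Takeover by a Single Herd

A Bayesian agent need not follow her neighbors even when they are unanimous [17]. To prove that a herd spreads, we must therefore control the evidence that competes with it.

Fix an ordering. Call a set of agents *$B$-weak* if every possible pattern of their predictions has likelihood ratio, for $\theta=1$ against $\theta=0$, in $[\rho^{-B},\rho^B]$. Call a set *closed* if it contains every earlier neighbor of each of its members.

**Lemma 3.1.** *Suppose a closed set is partitioned into at most $b$ cliques, and at most $b$ of its members see an agent outside their own clique. Then each of its subsets is $7b$-weak.*

The bound does not depend on the sizes of the cliques. Next, a constant number of sources can overrule all weak evidence. The induction behind this is similar to the one in [17, Proposition 2].

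**Lemma 3.2 (Takeover).** *There is a constant $C_0$ with the following property. Let $B\geq1$, fix an ordering, and partition the agents into sets $S,U,I$ such that:*

1. *$S$ consists of $K\ge C_0B$ sources, and $U$ is closed;*
2. *each agent of $I$ either sees all of $S$, or sees some agent of $I$ and at most $B$ agents of $S$;*
3. *for each agent of $I$, the set of agents of $U$ that she sees is $B$-weak.*

*If all signals in $S$ are wrong, then every agent of $I$ is wrong.*

### 3.2 Constructing the Attack

Let $G$ have maximum degree at most $\Delta$, where $\Delta\geq1$ is an integer, and let $0<\varepsilon<1$. If $\Delta>n^{1-\varepsilon}$, we can afford to complete the graph. Otherwise write $n/\Delta=n^\beta$ with $\varepsilon\le\beta\le1$, and set $h=\lceil3\beta/\varepsilon\rceil$. Let $x$ be the largest integer with $(x+1)^{2h^2+1}\Delta\le n$, and set $g=x^h$. For $0\le j\le h$, define
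$$D_j=xg^{h-j+2}\Delta,\qquad N_j=(g/x)^{2j},\qquad n_j=N_jD_j,\qquad t_j=g/D_j .$$

> **Procedure 1: Sabotage$(n,\Delta,\varepsilon)$**
>
> 1. Partition the vertices arbitrarily into $A,V_0,\dots,V_h$, with $|A|=n_0$ and $|V_j|=n_j$ for $j<h$.
> 2. Split each $V_j$ as evenly as possible into $N_j$ *blocks*, and make each block a clique.
> 3. Join every vertex of $A$ to every vertex of the single block $V_0$.
> 4. For $1\le j\le h$, join each pair in $V_{j-1}\times V_j$ by a *link*, independently with probability $\phi_j=x/(g\,n_{j-1}t_j)$.

With constant probability, the first agent of $V_0$ sees exactly $K$ sources in $A$. Her prediction travels along the links and reaches every block of $V_j$ by time $t_j$. Until then, each block forms a herd of its own, which keeps its members from revealing much.

The main difficulty is that these local herds can meet, through links or through edges of $G$, and pool their evidence. The parameters make each such meeting polynomially unlikely. Meetings still occur, but no agent is affected by more than $O(1/\varepsilon^2)$ of them, so Lemmas 3.1 and 3.2 apply.

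**Theorem 3.3.** *There is a constant $C$ such that the following holds for every $\varepsilon\in(0,1)$ and all large $n$. To any graph with $n$ vertices and maximum degree at most $\Delta$, one can add at most $\Delta n^{1+\varepsilon}$ edges so that, with probability at least $\exp(-C/\varepsilon^2)$, all but $o(n)$ agents are wrong.*

*Remark.* Maximum degree cannot be replaced by average degree. The celebrity network $K_{n-k,k}$ of [4], with $k=\omega(1)$ and $k=o(n)$, survives $o(n^2)$ insertions. Indeed, for each fixed $K$, the first $K$ agents are still w.h.p. pairwise nonadjacent vertices of the large side. Every celebrity then sees $K$ sources, and almost every agent sees a celebrity.

## 4 Robustness of Joined Networks

We now show that the factor $n^\varepsilon$ is needed. The argument has three steps:

- A joined network reaches consensus.
- If the consensus is often wrong, information must cross the network quickly.
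- A sparse joined network contains a few early learners, and quick communication spreads their predictions.

Omitted proofs are in Appendix C.

### 4.1 Agreement Among Waiting Agents

An agent is *waiting* at time $t$ if $T_v>t$. Her *tentative prediction* $\hat a_v$ is the one she would announce if she were next to act. Let $\mathrm{Dis}(t)$ count the edges whose two ends are waiting and have different tentative predictions. Put $\kappa=(q-\frac12)(1-q)^2$.

**Lemma 4.1 (Agreement).** *In every graph with $n$ vertices,*
$$\int_0^1\mathbb E[\mathrm{Dis}(t)]\,dt\le \frac{n}{2\kappa^2}.$$

The bound is linear in $n$, however many edges the graph has.

*Proof.* Fix the list of the first $i$ agents, and two adjacent agents $u,v$ outside it. Let $\mathcal D$ be the event $\hat a_u\neq\hat a_v$. Let $c_v\geq\frac12$ be the posterior probability that $v$ assigns to $\hat a_v=\theta$. Let $c_v^+$ be this probability if she is also told $\hat a_u$, and put $\xi_{uv}=|c_v^+-c_v|$. Define $c_u,c_u^+,\xi_{vu}$ symmetrically. We claim that
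$$\mathbb E[(c_u+c_v-1)\mathbf 1_{\mathcal D}]\ge\kappa\Pr(\mathcal D).\tag{2}$$

Condition on $\theta$ and all signals except $p_u,p_v$. Let $z_v$ be a most likely value of $\theta$ given only the predictions that $v$ sees. If $p_v=z_v$, then $\hat a_v=z_v$ and $c_v\ge q$. The same holds for $u$.

Suppose $\mathcal D$ is possible. If $z_u\ne z_v$, it occurs when $(p_u,p_v)=(z_u,z_v)$. If $z_u=z_v$, one of the agents, say $u$, predicts $1-z_u$ for some value of her signal. Then $\mathcal D$ occurs for that value and $p_v=z_v$. In both cases, with conditional probability at least $(1-q)^2$, the event $\mathcal D$ occurs and $c_u+c_v-1\ge q-\frac12$. This proves (2).

On $\mathcal D$, exactly one of the two agents is right. Each can recognize $\mathcal D$ once told the other's prediction, so $\mathbb E[(c_u^++c_v^+-1)\mathbf 1_{\mathcal D}]=0$. Subtracting this from (2) gives
$$\kappa\Pr(\mathcal D)\le\mathbb E[(\xi_{uv}+\xi_{vu})\mathbf 1_{\mathcal D}].$$
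By Cauchy–Schwarz,
$$\Pr(\mathcal D)\le2\kappa^{-2}\,\mathbb E[\xi_{uv}^2+\xi_{vu}^2].\tag{3}$$

Now reveal the ordering one agent at a time. Consider the posterior probability of $\theta=1$ given the revealed list, the signal $p_v$, and the predictions made so far by earlier neighbors of $v$. This is a martingale in $[0,1]$, so its expected squared increments sum to at most $1/4$. While $v$ waits, each waiting neighbor $u$ is next with probability at least $1/n$, and the increment then has size $\xi_{uv}$.

Let $\mathrm{Dis}_i$ be the number of disagreeing edges between waiting agents after $i$ arrivals. Summing over $v$ and using (3) gives
$$\sum_i\mathbb E[\mathrm{Dis}_i]\le \frac{n^2}{2\kappa^2}.$$
For a uniform $t\in[0,1]$, the number of arrivals by time $t$ is uniform on $\{0,\dots,n\}$ and independent of the ordering. The lemma follows. ∎

### 4.2 From Agreement to Learning

Say that a time interval $J$ *connects* the ordered pair $(u,v)$ if some directed path, all of whose vertices arrive in $J$, starts at a neighbor of $u$ and ends at a neighbor of $v$. The path may be a single vertex. Let $Y_J$ be the number of pairs that $J$ connects.

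Two agents who often err, yet almost always agree, must often have a common ancestor. Reversing time along one of the two paths from that ancestor turns them into a single directed path. This leads to the next lemma.

**Lemma 4.2.** *Let $\mathcal F$ be joined, with $1-L(G_n)\ge\gamma>0$ for all $n$, and fix $0<t\le\gamma/8$. For large $n$, every interval $J\subseteq[0,1]$ of length $2t$ satisfies*
$$\Pr(Y_J\ge\gamma n^2/4)\ge\gamma/4.$$

The probability $\gamma/4$ does not depend on $t$, so we can amplify it with many short intervals. We use a form of negative association for balls in bins [10].

**Lemma 4.3.** *For disjoint intervals $J_1,\dots,J_M$ and any $y$,*
$$\Pr(Y_{J_i}<y\text{ for all }i)\le\prod_i\Pr(Y_{J_i}<y).$$

**Theorem 4.4.** *Let $\mathcal F$ be a joined network with at most $n^{1+\varepsilon}$ edges, and let $K<1/\varepsilon$ be a positive integer. Then*
$$\limsup_{n\to\infty}\,(1-L(G_n))\le\exp\bigl(-2(q-\tfrac12)^2K\bigr).$$
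*In particular, every joined network with at most $n^{1+o(1)}$ edges learns.*

*Proof.* Let the limit superior be $2\gamma$, which we may assume is positive. Pass to a subsequence along which the error is at least $\gamma$ and tends to $2\gamma$. Fix $0<\delta<\gamma/100$, and call $[0,\delta]$, $(\delta,2\delta]$ and $(2\delta,3\delta]$ phases 1, 2 and 3. We reveal the arrivals in phase 2 first, then those in phase 1, then those in phase 3.

*Phase 2: finding well-connected vertices.* Choose $M$ with $(1-\gamma/4)^M\le\delta$, and split phase 2 into $M$ equal intervals. By Lemmas 4.2 and 4.3, with probability at least $1-\delta$ one of them, $J$, has $Y_J\ge\gamma n^2/4$. W.h.p. at most $2\delta n$ agents arrive in phase 2. Condition on an outcome of phase 2 with both properties.

Call $v$ a *partner* of $u$ if $J$ connects $(u,v)$. At least $\gamma n/8$ vertices have at least $\gamma n/8$ partners each. From these, discard the vertices that arrive in phase 2 and those of degree above $D=100n^\varepsilon/\gamma$. Each group has size at most $\gamma n/50$, so a set $W$ of at least $\gamma n/12$ vertices remains.

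*Phase 1: finding a learner.* The network is joined and $D=o(n)$. By Theorem 2.3, for large $n$, every subset of $W$ of size at least $\gamma n/24$ contains an induced star with $K$ leaves. Removing such stars one at a time gives $\Omega(n)$ vertex-disjoint ones.

The unrevealed arrival times are independent and uniform outside phase 2. Put $\eta=1/(D\log n)$. Let $Z$ count the stars whose leaves arrive in $[0,\eta]$ and whose center arrives in $(\eta,\delta]$. These events are independent across stars, and $\mathbb EZ=\Omega(n\eta^K)\to\infty$ because $K\varepsilon<1$. Hence $Z>\mathbb EZ/2$ w.h.p.

Let $Z'$ count those of the $Z$ stars in which some leaf has a neighbor outside the star that arrives by time $\eta$. Then $\mathbb EZ'\le2KD\eta\,\mathbb EZ=o(\mathbb EZ)$, so $Z'<\mathbb EZ/2$ w.h.p.

Thus w.h.p. some center $u\in W$ arrives in phase 1 and sees $K$ sources. By Lemma 2.1, every partner of $u$ that arrives after phase 2 has error at most $\mu_K$.

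*Phase 3: reaching everyone.* W.h.p. at most $3\delta n$ agents arrive in the first two phases, so at least $\gamma n/12$ partners of $u$ are still waiting. Each arrives in phase 3 independently with probability at least $\delta$. W.h.p. the set $P$ of those who do has size $\Omega(n)$. Since the network is joined, at most $\delta n$ vertices outside $P$ have no neighbor in $P$. Every other agent arriving after phase 3 has error at most $\mu_K$.

In expectation, $3\delta n$ agents arrive in the three phases. Adding the failure probabilities gives $1-L(G_n)\le\mu_K+5\delta+o(1)$. Since $\delta$ was arbitrary, $2\gamma\le\mu_K$. ∎

The hypothesis is stable under several other modifications.

**Corollary 4.5.** *A joined network with at most $n^{1+o(1)}$ edges still learns after an adversary does all of the following:*

- *deletes $O(n)$ edges;*
- *deletes all but $\Omega(n)$ vertices;*
- *inserts $o(n)$ vertices;*
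- *inserts $n^{1+o(1)}$ edges, counting those at the new vertices.*

*Proof.* By Lemma 2.2 the resulting network is joined, so Theorem 4.4 applies. ∎

The bound on the number of edges in Theorem 4.4 is sharp. Applying Theorem 3.3 with $\varepsilon/2$ to an expander of degree at most $\log n$ gives a joined network with at most $n^{1+\varepsilon}$ edges and error at least $e^{-O(1/\varepsilon^2)}$.

### 4.3 The Threshold for Expanders

An expander of polynomial degree has too many edges for Theorem 4.4. However, the agents who arrive by time slightly more than $1/d$ induce a sparse graph, which we show is joined. These agents learn, and later agents do at least as well.

**Theorem 4.6.** *An expander of degree $d\le n^{1-\Omega(1)}$ survives $k(n)$ insertions if and only if $k(n)\le dn^{1+o(1)}$.*

## 5 Conclusion

We determined the cost of making an expander herd by inserting edges. The adversary must increase the number of edges by a polynomial factor, and any polynomial factor is enough. The same attack works on every graph, with the budget measured by its maximum degree.

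Two questions remain. First, the worst asymptotic error of a joined network with $n^{1+\varepsilon}$ edges lies between $e^{-O(1/\varepsilon^2)}$ and $e^{-\Omega(1/\varepsilon)}$, and we do not know the correct power of $\varepsilon$. Second, our proofs use the agents' knowledge of the ordering, most visibly when a rare early learner is recognized and copied. The threshold may be different in the model of [3], where the ordering is hidden.

## A Proofs of Preliminary Results

*Proof of Lemma 2.1.* An agent could copy any earlier neighbor, which gives (1). If the other arrival times are fixed, delaying $v$ leaves the predictions she already saw unchanged and may show her more, which gives (2). An agent who sees $K$ sources could follow their majority, so Hoeffding's inequality gives (3). ∎

*Proof of Lemma 2.2.* Suppose two such sets $X,Y$ have at most $Cn$ edges between them. Split $Y$ evenly into $\lceil2C/\alpha\rceil$ parts. Some part meets at most $\alpha n/2$ of these edges, so at least $\alpha n/2$ vertices of $X$ have no neighbor in it. This part has size $\Omega(n)$, which is impossible for large $n$. ∎

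## B Correctness of the Attack

*Proof of Lemma 3.1.* Fix a possible pattern of predictions on the whole closed set. Given the predictions she sees, each agent either ignores her signal or announces it. Call her *revealing* in the second case. The pattern occurs exactly when each revealing agent has the signal she announces. Its likelihood ratio is therefore $\rho^\Sigma$, where $\Sigma$ is the sum of $2a_v-1$ over the revealing agents.

Call an agent *special* if she sees someone outside her clique. The special agents contribute at most $b$ to $|\Sigma|$. They cut the cliques, listed in order of arrival, into at most $2b$ runs of non-special agents.

Within a clique, let $\Lambda$ be the base-$\rho$ logarithm of the likelihood ratio of that clique's predictions so far. A non-special agent sees exactly these predictions. If $|\Lambda|>1$, she ignores her signal and $\Lambda$ is unchanged. Otherwise she is revealing and $\Lambda$ changes by $2a_v-1$.

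The contribution of a run to $\Sigma$ is thus the net change of $\Lambda$ along it. Either this is zero, or $\Lambda$ starts in $[-1,1]$ and ends in $[-2,2]$. Hence $|\Sigma|\le b+3\cdot2b=7b$. Summing over patterns gives the same bound for every subset. ∎

*Proof of Lemma 3.2.* Write $\Pr_z$ for probability given $\theta=z$. Let $E_z$ be the event that, among the signals in $S$, the value $z$ leads by at least $B+2$. Put $\delta=\exp(-(2q-1)^2K/8)$. If $C_0$ is large enough, then
$$(2q-1)K\ge2(B+2)\qquad\text{and}\qquad\delta(1+\rho^{B+1})<(1-q)^B.$$
By the first inequality and Hoeffding's bound, $\Pr_z(E_z)\ge1-\delta$.

We prove by induction along the ordering that, for both values of $z$, every agent $v\in I$ predicts $z$ on $E_z$. Fix a signal vector in $E_z$. Let $O$ be the event that $p_v$ and the predictions she sees in $U$ take their values under this vector. Since $U$ is closed, $O$ is independent of the signals in $S$ given $\theta$. By condition 3,
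$$\Pr_{1-z}(O)\le\rho^{B+1}\Pr_z(O).$$

Suppose $v$ sees all of $S$. Then she knows that $E_z$ holds, and by induction the predictions in $I$ tell her nothing further. Her likelihood ratio in favor of $z$ is at least $\rho^{B+2}\rho^{-B-1}>1$.

Otherwise, let $\mathcal V$ be the event describing everything she observes, and let $Q$ be the event describing the at most $B$ signals of $S$ that she sees. She sees an agent of $I$, so the induction hypothesis gives
$$E_z\cap Q\cap O\ \subseteq\ \mathcal V\ \subseteq\ E_{1-z}^{\,c}\cap O.$$
Therefore
$$\Pr_z(\mathcal V)\ge\bigl((1-q)^B-\delta\bigr)\Pr_z(O)>\delta\rho^{B+1}\Pr_z(O)\ge\Pr_{1-z}(\mathcal V).$$
In both cases she predicts $z$. Finally, if all signals in $S$ are wrong, then $E_{1-\theta}$ holds. ∎

*Proof of Theorem 3.3.* If $\Delta>n^{1-\varepsilon}$, complete the graph. Everyone is then wrong whenever the first two signals are wrong. Otherwise run Procedure 1. Probabilities below are over both the links and the arrival times, and all estimates are uniform in $G$ and $\Delta$.

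**Step 1: sizes and cost.** We have $3\le h\le4\beta/\varepsilon$, so $x\ge n^{\varepsilon^2/40}$ for large $n$. Put $m=\lceil80/\varepsilon^2\rceil$, so that $x^m\ge n^2$. The definitions give
$$n_h=x^{2h^2+1}\Delta,\qquad \frac{n_j}{n_{j-1}}=\frac g{x^2}\ge x,\qquad\frac{t_j}{t_{j-1}}=g,\qquad\Delta t_h=\frac1{xg}.$$
By the choice of $x$, for large $n$,
$$|A|+\sum_{j\le h}n_j\le(1+3/x)n_h\le n\le2n_h.$$
So for every $j$ we have $n_j\le|V_j|\le2n_j$, and the blocks of $V_j$ have sizes in $[D_j,2D_j]$. Also $n_{j-1}t_j\ge g^2$, so $\phi_j\le1$.

The blocks of $V_j$ need at most $2N_jD_j^2=2D_0^2x^{-2j}$ edges. The expected number of links between $V_{j-1}$ and $V_j$ is at most $2n_jD_jx/g^2\le N_jD_j^2$. There are $D_0^2$ edges between $A$ and $V_0$. The expected cost is therefore $O(D_0^2)$, and
$$D_0^2=x^{4h+1}n_h\Delta\le n^{5\beta/(2h)}\cdot n\Delta\le\Delta n^{1+5\varepsilon/6}.$$
By Markov's inequality, the cost is w.h.p. at most $\Delta n^{1+\varepsilon}$.

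**Step 2: one agent reaches almost everyone.** Give each $v\in V_j$ the deadline $\tau_v=t_j$, and each $v\in A$ the deadline $\tau_v=t_0$. Call $v$ *early* if $T_v\le\tau_v$. The expected number of early agents is at most $nt_h\le n/(xg)$, so w.h.p. there are at most $n/x$.

Let $r$ be the first agent of $V_0$. Let $I$ consist of $r$ and all agents reachable from $r$ by a directed path. We claim that w.h.p. every agent who is not early lies in $I$.

The agent $r$ is early except with probability at most $e^{-g}$, which settles the claim for $A\cup V_0$. Now take a block of $V_j$ with $j\ge1$. Except with probability $e^{-\Omega(g)}$:

- at least $g/4$ of its members arrive in $(t_j/2,t_j]$;
- at least $n_{j-1}t_j/4$ agents of $V_{j-1}$ arrive in $(t_{j-1},t_j/2]$.

Some link joins these two groups, except with probability at most $e^{-x/16}$. By a union bound, w.h.p. this holds for all blocks. By induction on $j$, the second group lies in $I$. Hence so does some early member of the block, and so do all its members who are not early. This proves the claim.

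Let $S$ be the set of agents of $A$ who arrive before $r$, and let $U$ be the complement of $S\cup I$. Then $U$ is disjoint from $A\cup V_0$, and all agents of $S\cup U$ are early.

The expected number of edges of $G$ between an early agent of $A$ and any early agent is at most $D_0t_0\cdot\Delta t_h=1/x$. W.h.p. there are none. In that case $S$ consists of sources and $U$ is closed.

**Step 3: local herds rarely meet.** Regard each vertex of $A$ as a block of its own. A *cross edge* is a link, or an edge of $G$ between different blocks. An *arc* is a cross edge with two early ends, directed by arrival time. Let $w_{uv}$ be the probability that $uv$ is a cross edge. We have
$$\Delta t_h=\frac1{xg},\qquad\phi_jn_{j-1}t_{j-1}=\frac x{g^2},\qquad\phi_jn_jt_j=\frac1x,\qquad\phi_jn_jt_{j-1}=\frac1{xg}.$$
Sum separately over edges of $G$, links to the previous level, and links to the next level. For every $v$ this gives
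$$\sum_uw_{uv}\tau_u\le\frac1{xg}+\frac x{g^2}+\frac2x\le\frac4x,\tag{4}$$
$$\sum_uw_{uv}\min(\tau_u,\tau_v)\le\frac1{xg}+\frac x{g^2}+\frac2{xg}\le\frac4{xg}.\tag{5}$$

Starting from $X=\{y\}$ for an arbitrary vertex $y$, consider the following moves.

- (a) Add an early vertex outside $X$ that has a cross edge to a vertex of $X$.
- (b) Add both ends of an arc $u\to v$, where $u,v\notin X$ and the block of $v$ meets $X$.

For a fixed $X$, the probabilities that the candidate moves of type (a) are available sum to at most $4|X|/x$, by (4). The arc $u\to v$ is present with probability at most $w_{uv}\tau_v\min(\tau_u,\tau_v)$, and the deadlines in any block sum to at most $2g$. By (5), the corresponding sum for type (b) is at most $8|X|/x$.

Each move depends only on the arrival times of its new vertices and on one pair containing a new vertex. The moves of any fixed sequence are therefore independent. Since $|X|\le2m$ before each of the first $m$ moves, the expected number of available sequences of $m$ moves, over all $y$, is at most
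$$n(24m/x)^m\le(24m)^m/n=o(1).$$

So w.h.p., for every $y$, applying moves until none is available ends in a set $X_y$ of size at most $2m$. This set contains every early vertex with a cross edge to $y$. It also contains both ends of every arc whose head lies in a block meeting $X_y$, since otherwise (a) or (b) would be available.

Let $U_y$ be the set of agents of $U$ whose blocks meet $X_y$. It contains all neighbors of $y$ in $U$. If $v\in U_y$ sees an agent $u$ outside her block, then $u\in U$ and $u\to v$ is an arc, so $u,v\in X_y$. Hence $U_y$ is closed and satisfies the hypothesis of Lemma 3.1 with $b=2m$. The agents of $U$ that $y$ sees therefore form a $14m$-weak set.

**Step 4: takeover.** Put $B=14m$ and $K=\lceil C_0B\rceil$. Every agent of $V_0$ sees all of $S$. Every other $y\in I$ sees an agent of $I$, and the agents of $S$ that she sees lie in $X_y$. So w.h.p. all conditions of Lemma 3.2 hold, except possibly the one on the size of $S$.

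By Markov's inequality, we may fix links that meet the budget and for which these conclusions hold w.h.p. over the ordering. Since $|A|=|V_0|\to\infty$, we have $|S|=K$ with probability $2^{-K-1}+o(1)$. Given this, all signals in $S$ are wrong with probability $(1-q)^K$.

Thus, for large $n$, with probability at least
$$2^{-K-2}(1-q)^K\ge\exp(-C/\varepsilon^2),$$
every agent of $I$ is wrong and $|I|\ge n-n/x$. ∎

## C Remaining Proofs for Section 4

*Proof of Lemma 4.2.* By Lemma 4.1, there is a time $s\le t$ with $\mathbb E[\mathrm{Dis}(s)]=O(n)$. By Lemma 2.2 and Markov's inequality, for each fixed $\alpha>0$, w.h.p. one of the two tentative predictions at time $s$ is held by fewer than $\alpha n$ waiting agents. So the expected number of ordered pairs of waiting agents who disagree, adjacent or not, is $o(n^2)$.

Condition on the arrival times. Call $u,v$ *related* if, among the agents who have arrived by time $s$, some vertex has directed paths to both a neighbor of $u$ and a neighbor of $v$. Paths of length zero are allowed.

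Let $\hat e_u$ be the error of the tentative prediction of a waiting agent $u$, so that $e_\sigma(u)\le\hat e_u\le\frac12$. If distinct waiting agents $u,v$ are unrelated, their tentative predictions depend on disjoint sets of signals. They then disagree with probability
$$\hat e_u(1-\hat e_v)+\hat e_v(1-\hat e_u)\ge\hat e_u\ge e_\sigma(u).$$
The sum of $e_\sigma(u)$ over ordered pairs $(u,v)$ of distinct waiting agents has expectation at least $(\gamma-2t)n(n-1)$. Hence, for large $n$, the expected number of related ordered pairs is at least $\gamma n^2/2$.

We now show that, for each pair,
$$\Pr(u,v\text{ are related})\le\Pr(J\text{ connects }(u,v)).\tag{6}$$
Give each vertex a *left label* and a *right label*, each of which is blank or a number in $[0,t]$. A *valley* is a path $y_1,\dots,y_l$ of distinct vertices, from a neighbor of $u$ to a neighbor of $v$, with the following property. For some $0\le i\le l$, the vertices $y_1,\dots,y_i$ have decreasing left labels and $y_{i+1},\dots,y_l$ have increasing right labels, none of these labels being blank.

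Let $c$ be the midpoint of $J$. Consider two rules for labeling a vertex $y$, where $a$ ranges over $[0,t]$ and unassigned labels are blank.

- *Rule 1.* If $T_y=a$, both labels are $a$.
- *Rule 2.* If $T_y=c-a$, the left label is $a$. If $T_y=c+a$, the right label is $a$.

If $u,v$ are related, take the latest vertex that witnesses this. Its two paths share no other vertex, so they form a valley under Rule 1. Under Rule 2, a valley is a directed path inside $J$, so $J$ connects $(u,v)$. It remains to show that switching one vertex $y$ from Rule 1 to Rule 2 cannot lower the probability that a valley exists.

Fix all other labels. If a valley avoids $y$, the switch changes nothing. Otherwise let $A_1\subseteq[0,t]$ be the set of left labels of $y$ that create a valley, and let $A_2$ be the set of right labels that do. A valley uses only one label of $y$. In terms of Lebesgue measure, the probability is therefore $|A_1\cup A_2|$ under Rule 1 and $|A_1|+|A_2|$ under Rule 2. This proves (6).

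Thus $\mathbb EY_J\ge\gamma n^2/2$. Since $Y_J\le n^2$, the lemma follows. ∎

*Proof of Lemma 4.3.* Give each vertex $M$ independent arrival times, and compute $Y_{J_i}$ from the $i$th times. The probability that all $Y_{J_i}<y$ is then the stated product. Now make the $M$ times of each vertex equal, one vertex $v$ at a time, conditioning on the times of all other vertices.

If some $Y_{J_i}$ reaches $y$ using paths that avoid $v$, nothing changes. Otherwise $Y_{J_i}\ge y$ exactly when the $i$th time of $v$ lies in some set $A_i\subseteq J_i$. The probability that this holds for some $i$ is at most $\sum_i|A_i|$ before the change. It equals $\sum_i|A_i|$ afterwards, because the sets are disjoint. So the probability that all $Y_{J_i}<y$ never increases. ∎

*Proof of Theorem 4.6.* If the bound on $k(n)$ fails, there is $\varepsilon\in(0,1)$ with $k(n)\ge dn^{1+\varepsilon}$ infinitely often. Theorem 3.3 then gives a network that does not learn.

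Conversely, let $G_n'\supseteq G_n$ have at most $dn^{1+o(1)}$ edges. Put $d_0=\min(d,\log n)$, $s=d_0/d$ and $N=sn$. Then $d_0\to\infty$ and $N\ge n/d\geq n^{\Omega(1)}$. Let $S$ be the set of agents who arrive by time $s$.

Fix $\alpha\in(0,1)$. We claim that w.h.p. any two disjoint subsets of $S$ of size at least $\alpha N$ have an edge of $G_n$ between them.

Put $\zeta=\alpha/4$. For a vertex set $F$, let $C(F)$ be the set of vertices with no $G_n$-neighbor in $F$. Let $C'(F)$ be the set of vertices with fewer than $\zeta d/2$ neighbors in $C(F)$. For large $n$, one of these two sets has size at most $\zeta n$. Otherwise (1) would give
$$e(C'(F),C(F))\ge|C'(F)|\,\bigl(\zeta d-\lambda/\sqrt\zeta\bigr)>|C'(F)|\,\zeta d/2,$$
contrary to the definition of $C'(F)$.

Suppose $X,Y\subseteq S$ violate the claim. Starting from $F=\emptyset$, add a vertex of $X\setminus C'(F)$ to $F$ for as long as one exists. Each addition shrinks $C(F)$ by at least $\zeta d/2$. The process ends with
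$$|F|\le f:=\frac{2n}{\zeta d}=o(N),\qquad X\subseteq C'(F),\qquad Y\subseteq C(F).$$
So $S$ contains $F$, together with at least $\alpha N-f\ge2\zeta N$ further vertices from a set of size at most $\zeta n$ determined by $F$. By Chernoff's bound and a union bound over $F$, this has probability at most
$$\sum_{i\le f}\binom nis^i\,e^{-\zeta N/3}\le(eN/f)^f\,e^{-\zeta N/3}=o(1).$$
This proves the claim. It therefore also holds for some sequence $\alpha=\alpha_n\to0$.

Call $S$ *typical* if it satisfies the claim for $\alpha_n$, has size in $[N/2,2N]$, and spans at most $s^2|E(G'_n)|\log n\le N^{1+o(1)}$ edges of $G_n'$. W.h.p. $S$ is typical. Choosing the typical $S$ with the lowest $L(G'_n[S])$ for each $n$ gives a network to which Theorem 4.4 applies. Hence $L(G'_n[S])\to1$ uniformly over typical $S$.

Given $S$, its agents act first and in uniformly random order, so they behave exactly as in $G_n'[S]$. Atypical sets contribute $o(N)$ to $\mathbb E|S|$, by Cauchy–Schwarz. The expected number of wrong agents in $S$ is therefore $o(N)$. By Lemma 2.1(2), this number is at least $sn(1-L(G_n'))=N(1-L(G'_n))$. Hence $L(G_n')\to1$. ∎
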